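\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\op}{o_{\mathsf P}}

\title{Exact and asymptotically optimal tests for the Makeham term\\ under log-concave senescent mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}\noindent
Tests for a Makeham term usually assume a parametric law for senescent mortality and are calibrated asymptotically. We assume only that the senescent hazard is log-concave, which leaves the form of old-age deceleration free. For Poisson deaths we construct a randomized test of each value of the constant whose level is guaranteed at every exposure. We determine the largest asymptotic power of any test with this guarantee, and show that one data-driven test attains it, pointwise in the senescent hazard. Attainment holds for every strictly increasing hazard when deaths are tabulated on a fixed age grid, and for every analytic hazard with positive derivative when ages at death are exact. At a Gompertz hazard this power equals that of the correctly specified likelihood-ratio test, so giving up the law costs nothing to first order. Under gamma frailty, with exact ages and a window that starts below half the plateau, we find an explicit floor below which a Makeham term is undetectable, and the age above which deaths add no information. The detection threshold then approaches the floor at rate $n^{-1/7}$ in the exposure $n$, with an explicit constant. The gamma-Gompertz--Makeham likelihood-ratio test, in contrast, has asymptotic size one over log-concave hazards.
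\end{abstract}

\section{Introduction}

The model of \citet{makeham1860} writes the force of mortality as $\mu(x)=\kappa+h(x)$, with a background constant $\kappa\geq0$ and a senescent hazard $h$. Only the sum is observed, so any evidence about $\kappa$ rests on an assumption about $h$. The usual assumption is a parametric law, most often Gompertz or gamma-Gompertz. The split matters beyond the constant, because it determines the rate of aging $h'/h=\mu'/(\mu-\kappa)$.

\citet{patricio2026} works out the likelihood-ratio test of $\kappa=0$ within these laws, including its boundary limit, its local power and the smallest term it can detect. That paper leaves two difficulties open. Its calibrations are not shown to control the level when the frailty variance is unknown and possibly close to zero. More fundamentally, every conclusion depends on the fitted law being correct over the chosen ages. General methods for nuisance parameters on or near a boundary address the first difficulty asymptotically \citep{cavaliere2025,lee2026}, but they keep the parametric null hypothesis. The second difficulty is serious. We show below that deceleration of a form other than the fitted one can make the gamma-Gompertz--Makeham test report a nonexistent constant with probability arbitrarily close to one.

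A way forward is suggested by an observation in the same paper: a Makeham term makes the log hazard convex, and gamma frailty makes it concave. Demographers have long read the rise and fall of the life-table aging rate in this way \citep{horiuchi1998}. We take the concavity as the entire assumption and test
\begin{equation}
 H_\kappa:\quad \mu=\kappa+h\ \text{ for some positive $h$ with $\log h$ concave.}
 \label{eq:hyp}
\end{equation}
The restriction says that the rate of aging does not increase with age. The hypothesis $H_0$, with $\kappa=0$, says that no Makeham term is needed, whatever form the deceleration takes.

Related shape problems have been studied in other models. \citet{cohen1994} consider unbiased tests of linearity against convexity in exponential-family regression. \citet{dumbgen2001} and \citet{baraud2005} give tests of qualitative hypotheses in Gaussian regression, with uniform separation rates, and \citet{walther2002} uses departures from log-concavity to detect mixing. For log-concavity of a density, \citet{dunn2022} give a test that is valid in finite samples, and \citet{pull2026} improve its split version and study exponential rates at fixed alternatives. That only one-sided statements may be possible about a nonparametric component is familiar from \citet{donoho1988} and \citet{patra2016}. These results do not say how much power a Makeham test must lose when the law is dropped, at the alternatives where detection is neither certain nor impossible.

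We answer that question in three steps. First, we give a randomized test of $H_\kappa$ whose level holds in finite samples for every log-concave $h$ (Theorem~\ref{thm:level}). Second, we find the largest asymptotic power of any such test for Poisson deaths (Theorem~\ref{thm:envelope}). Third, and this is the main result, we show that a single test attains that power without being told $h$ (Theorem~\ref{thm:main}). It does so for each strictly increasing $h$ when deaths are tabulated on a fixed grid, and for each analytic $h$ with $h'>0$ when ages are exact. Section~\ref{sec:illustrations} evaluates the power for the two standard laws. Under Gompertz mortality nothing is lost relative to the parametric test. Under gamma frailty a loss is unavoidable, and we compute it.

The construction uses several classical devices: inverse sampling of a Poisson process \citep{birnbaum1954}, the combination of one-sample confidence distributions \citep[compare][]{fay2015}, and a vanishing pilot sample \citep{bickel1982}. The main obstacle is that, at the alternatives of interest, the error of the pilot estimate is larger than the departure from $H_\kappa$ that it has to locate. We overcome it by deliberately exaggerating the Makeham term in the pilot schedule.

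\section{Testing for a Makeham term without a mortality law}
\label{sec:test}

Deaths form a Poisson process on an age set $\X$ with mean measure $n\mu(x)\,\nu(dx)$. Here $n$ is the total exposure, and the known probability measure $\nu$ is its distribution over age. We treat two data formats.

For \emph{tabulated data}, $\X$ consists of a fixed number $m\geq3$ of equally spaced ages $x_1<\dots<x_m$, and $\nu$ has masses $\bar e_i>0$. The death counts are then independent and Poisson with means $n\bar e_i\mu(x_i)$, as in \citet{patricio2026}. For \emph{exact ages}, $\X=[a,b]$, the measure $\nu$ has a positive continuous density $\bar e$, and $\mu$ is continuous. Limits are taken as $n\to\infty$ with $\nu$ fixed. We fix a level $\alpha\in(0,1)$ and write $\Phi$ and $z_q$ for the standard normal distribution function and its $q$ quantile.

\subsection{What the shape restriction identifies}
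\label{sec:identify}

With $\Lambda(x)=(\lambda/\beta)(e^{\beta x}-1)$ and $p>0$, the hazards
\begin{equation}
 h(x)=\lambda e^{\beta x}\{1+\gamma\Lambda(x)/p\}^{-p}
 \label{eq:frailty}
\end{equation}
are log-concave whenever $0\leq\gamma\leq p\beta/\lambda$. They include the Gompertz law ($\gamma=0$), gamma frailty \citep[$p=1$;][]{vaupel1979} and inverse Gaussian frailty \citep[$p=1/2$;][]{hougaard1984}. For $\lambda=2\times10^{-5}$ and $\beta=0.1$, the condition admits gamma variances up to $5000$. The class also contains increasing Weibull hazards, and any of its members capped at a plateau.

Some restriction on frailty is unavoidable. If $G$ is gamma distributed with shape $\kappa/\beta$ and rate $\lambda/\beta$, then $\E e^{-G\Lambda(x)}=e^{-\kappa x}$. Adding an independent $G$ to the frailty therefore reproduces a Makeham term exactly.

\begin{proposition}[Identified set]
\label{prop:identify}
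If $H_\kappa$ holds for some $\kappa\geq0$, the values of $\kappa\geq0$ for which it holds form an interval $[\kappa_*,\min\mu)$. For tabulated data, $\kappa_*$ is the largest of zero and the ratios
\[
 \frac{\mu(x_{i-1})\mu(x_{i+1})-\mu(x_i)^2}{\mu(x_{i-1})-2\mu(x_i)+\mu(x_{i+1})}
\]
with positive denominator. For exact ages and twice differentiable $\mu$, it is the supremum of zero and the values of $\mu-\mu'^2/\mu''$ where $\mu''>0$.
\end{proposition}

Thus $\kappa_*$ is the smallest background mortality that the schedule requires. For a Gompertz--Makeham schedule it is the usual Makeham constant.

\subsection{The test and its level}
\label{sec:level}

We first put both formats in the same form. For tabulated data, let $e_i=n\bar e_i$ and $\mu_i=\mu(x_i)$, and give each death at age $x_i$ an independent mark that is uniform on $(0,e_i)$. For exact ages, divide $[a,b]$ into $m$ intervals of width $\Delta$ with midpoints $x_i$. Let $\mu_i$ be the average of $\mu$ over interval $i$, and let $e_i$ be the minimum of $n\Delta\bar e$ there. Give a death at age $x$ a mark that is uniform on $(0,n\Delta\bar e(x))$, and discard marks above $e_i$. A subscript $i$ on another hazard likewise denotes its value at $x_i$ or its interval average.

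In both formats, the marks in interval $i$ are the points in $(0,e_i)$ of a Poisson process with rate $\mu_i$. Choose integers $N_i\geq1$ and let $V_i$ be the $N_i$th smallest mark. It is the exposure needed to accumulate $N_i$ deaths.

We call $c\in\R^m$ a \emph{convexity contrast} if $c^\top v\leq0$ for every concave sequence $v$. Given a nonzero convexity contrast and reference rates $t_i>\kappa$, define
\begin{equation}
 \Psi(\theta)=\sum_{c_i>0}c_i\log(e^{\theta_i}-\kappa)
 +\sum_{c_i<0}c_i\left\{\log(t_i-\kappa)+\frac{t_i}{t_i-\kappa}(\theta_i-\log t_i)\right\},
 \label{eq:psi}
\end{equation}
with $\log y=-\infty$ for $y\leq0$. The second sum replaces $\log(e^{\theta_i}-\kappa)$ by a tangent, which makes $\Psi$ concave. Let $G_i$ be independent gamma variables with shape $N_i$ and rate one, and let $\Prob^*$ denote probability over them alone. The $p$-value is
\begin{equation}
 p_\kappa=\Prob^*\left\{\Psi\left(\log\frac{G_1}{V_1},\dots,\log\frac{G_m}{V_m}\right)\leq0\right\}.
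 \label{eq:pvalue}
\end{equation}
We set $p_\kappa=1$ if some interval has fewer than $N_i$ marks, and we reject $H_\kappa$ when $p_\kappa\leq\alpha$. For $\kappa=0$ the reference rates cancel, and $p_0=\Prob^*(\sum_ic_i\log G_i\leq\sum_ic_i\log V_i)$.

\begin{theorem}[Finite-sample level]
\label{thm:level}
Let $c$, $t$ and $N_1,\dots,N_m$ be fixed, or computed from independent data. For every exposure and every $\mu$ satisfying $H_\kappa$,
\[
 \Prob(p_\kappa\leq\alpha)\leq\alpha.
\]
The same holds for exact ages when deaths form a counting process with intensity $Y(x)\mu(x)$, where the number at risk $Y$ is bounded, adapted and left-continuous, provided $Y$ replaces $n\bar e$ in the definitions of the marks and of $e_i$.
\end{theorem}

The second statement covers cohorts with independent censoring and late entry, with no Poisson approximation. In either setting the values of $\kappa$ that are not rejected form a confidence set, and its infimum is a lower confidence bound. The proof is in Appendix~\ref{app:level}.

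\subsection{Choosing the contrast}
\label{sec:choose}

From now on deaths are Poisson, and for exact ages we take $m=\lceil n^{2/5}\rceil$. Given a reference schedule $t$ and a shift $\tau\geq0$, put
\begin{equation}
 \tilde\eta_i=\log(t_i-\kappa+\tau),\qquad
 \tilde w_i=e_i\frac{(t_i-\kappa)^2}{t_i},\qquad
 N_i=\lfloor(1-n^{-1/5})e_it_i\rfloor.
 \label{eq:tuning}
\end{equation}
Let $\tilde v$ be the concave sequence that minimizes $\sum_i\tilde w_i(\tilde\eta_i-\tilde v_i)^2$. The weighted residuals
\begin{equation}
 c_i=\tilde w_i(\tilde\eta_i-\tilde v_i)
 \label{eq:contrast}
\end{equation}
form a convexity contrast (Appendix~\ref{app:contrasts}). We do not reject if $c=0$, if some $t_i\leq\kappa$, or if some $N_i<1$.

The reference can be an external life table. The \emph{data-driven test} instead assigns each death to a pilot sample with probability $1/\log n$ and estimates $t$ from that sample. For tabulated data, $t$ consists of the pilot death rates. For exact ages, with $L_k$ the orthonormal Legendre polynomials on $[a,b]$,
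\begin{equation}
 t(x)=\sum_{k\leq(\log n)^2}L_k(x)\sum_{\text{pilot ages }X}\frac{L_k(X)\log n}{n\bar e(X)}.
 \label{eq:pilot}
\end{equation}
We apply Eqs.~\eqref{eq:pvalue}--\eqref{eq:contrast} to the remaining deaths, with exposures multiplied by $1-1/\log n$ and with
\[
 \tau=\tau_n=n^{-1/2}(\log n)^{13}.
\]
The two samples are independent, so Theorem~\ref{thm:level} applies. The shift adds an artificial Makeham term that is large enough to dominate the pilot error.

\subsection{The largest attainable power}
\label{sec:power}

For $\kappa<\min\mu$, define the information against $H_\kappa$ per person-year by
\begin{equation}
 I(\mu,\kappa)=\inf_{v\text{ concave}}\int_\X\frac{(\mu-\kappa)^2}{\mu}\,\{\log(\mu-\kappa)-v\}^2\,d\nu.
 \label{eq:info}
\end{equation}
In a parametric model, efficient information is a squared distance to the linear space of nuisance scores. Here the cone of concave functions takes the place of that space.

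\begin{theorem}[Power envelope]
\label{thm:envelope}
Let $\kappa_n\geq0$. Let $\mu_n$ be uniformly bounded, with $\mu_n-\kappa_n$ bounded away from zero and, for exact ages, with uniformly bounded first and second derivatives. Put $S_n=\{nI(\mu_n,\kappa_n)\}^{1/2}$. Every sequence of level-$\alpha$ tests of $H_{\kappa_n}$ has power at $\mu_n$ at most
\[
 \Phi(S_n-z_{1-\alpha})+o(1).
\]
If $\liminf S_n>0$, the test of Section~\ref{sec:choose} with $t=\mu_n$ and $\tau=0$ attains this bound.
\end{theorem}

The bound applies even to tests designed with knowledge of the alternative. It also covers frailty variances that tend to zero at any rate. The next theorem shows that, for a fixed senescent hazard, knowledge of the alternative is unnecessary.

\begin{theorem}[One test attains the envelope]
\label{thm:main}
Let $h$ be positive and log-concave. For tabulated data assume that $h$ is strictly increasing. For exact ages assume that $h$ is real-analytic on $[a,b]$ with $h'>0$. Let $0\leq\kappa_n\leq\kappa_n'$ be bounded sequences, let $\mu_n=\kappa_n'+h$, and suppose that $S_n=\{nI(\mu_n,\kappa_n)\}^{1/2}$ satisfies $\liminf S_n>0$. Then the data-driven test satisfies
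\[
 \Prob_{\mu_n}(p_{\kappa_n}\leq\alpha)=\Phi(S_n-z_{1-\alpha})+o(1).
\]
\end{theorem}

Equivalently, the resulting confidence set excludes each such value $\kappa_n$ with the largest asymptotic probability available to any confidence set that is valid for all log-concave hazards. We prove the two theorems in Appendices~\ref{app:envelope} and~\ref{app:main}.

The marks and the pilot sample make the test randomized. To remove the randomization, fix $\epsilon\in(0,1)$, use the level $(1-\epsilon)\alpha$, and reject when the conditional probability of rejection given the data is at least $1-\epsilon$. This rule has level $\alpha$, and Theorem~\ref{thm:main} holds for it with $z_{1-(1-\epsilon)\alpha}$ in place of $z_{1-\alpha}$ (Appendix~\ref{app:derandom}).

\section{Illustrations}
\label{sec:illustrations}

We now evaluate the envelope for the two laws in common use, and then examine the parametric test. The proofs are in Appendix~\ref{app:examples}.

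\subsection{Gompertz--Makeham schedules}

\begin{proposition}[No loss under the Gompertz law]
\label{prop:gm}
Let $h(x)=\lambda e^{\beta x}$ with $\lambda,\beta>0$, and let $\kappa\geq0$ and $u>0$. In either data format, the power of the data-driven test of $H_\kappa$ at $\mu_n=\kappa+u/\sqrt n+h$ tends to $\Phi(u\sqrt j-z_{1-\alpha})$, where
\[
 j=\min_{q_1,q_2}\int_\X\frac{\{1-h(x)(q_1+q_2x)\}^2}{\kappa+h(x)}\,\nu(dx).
\]
\end{proposition}

The quantity $j$ is the efficient information for the constant in the three-parameter Gompertz--Makeham model. For tabulated data and $\kappa=0$ it is the $j_{\mathrm{eff}}$ of \citet{patricio2026}. The detection threshold for power $\pi$ found there, $(z_{1-\alpha}+z_\pi)/\sqrt{nj_{\mathrm{eff}}}$, is therefore also reached by a test that keeps its level under every log-concave hazard.

\subsection{Gamma-Gompertz--Makeham schedules and the age window}

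Let $h$ be given by Eq.~\eqref{eq:frailty} with $p=1$ and $\gamma>0$, and consider exact ages. Assume that the window starts below half the plateau, $h(a)<\beta/(2\gamma)$, and define
\[
 \varrho=\beta-2\gamma h(a),\qquad
 \kappa_{\mathrm f}=\frac{\gamma h(a)^2}{\varrho},\qquad
 g_a=h(a)+\kappa_{\mathrm f}.
\]

\begin{proposition}[Floor and optimal window]
\label{prop:ggm}
Let $\mu=\kappa+h$.
\begin{enumerate}
\item[(i)] $H_0$ holds if and only if $\kappa\leq\kappa_{\mathrm f}$.
\item[(ii)] Suppose $\kappa>\kappa_{\mathrm f}$. Let $\ell_y$ be the least-squares line for $\log\mu$ on $[a,y]$ with weight $\mu\bar e$. Let $b_*$ be the first $y>a$ at which $\ell_y(y)=\log\mu(y)$, or $b$ if there is none. Then
\[
 I(\mu,0)=\int_a^{b_*}(\log\mu-\ell_{b_*})^2\mu\,\bar e\,dx.
\]
\item[(iii)] As $\kappa$ decreases to $\kappa_{\mathrm f}$,
\[
 b_*-a\sim\frac{5(\kappa-\kappa_{\mathrm f})}{6\gamma g_a^2},\qquad
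 I(\mu,0)\sim\frac{\bar e(a)\gamma^2g_a^3\varrho^4}{10500}\,(b_*-a)^7.
\]
\end{enumerate}
\end{proposition}

Part (ii) identifies the ages that carry the evidence. The window should be extended until the line fitted to the log hazard first meets the log hazard at the oldest included age. Older ages add nothing to the envelope.

Solving $nI=(z_{1-\alpha}+z_\pi)^2$ in part (iii) gives the smallest term detectable with power $\pi\in(\alpha,1)$:
\begin{equation}
 \kappa_{\min}=\kappa_{\mathrm f}+\frac65\,\gamma g_a^2
 \left\{\frac{10500\,(z_{1-\alpha}+z_\pi)^2}{n\,\bar e(a)\,\gamma^2g_a^3\varrho^4}\right\}^{1/7}\{1+o(1)\}.
 \label{eq:threshold}
\end{equation}
By Theorems~\ref{thm:envelope} and~\ref{thm:main}, the data-driven test achieves this threshold, and no test of level $\alpha$ for $H_0$ improves on the floor, the exponent or the constant.

The floor is small when young adults are included. With $\lambda=2\times10^{-5}$, $\beta=0.1$, $\gamma=0.2$ and $a=30$, it is about $3\times10^{-7}$, less than a thousandth of $h(30)$. The expansion in Eq.~\eqref{eq:threshold} applies only once $b_*-a$ is small compared with $1/\beta$, which for these values requires unrealistically large exposures. At realistic exposures the information should be computed from part (ii).

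\subsection{What the parametric test responds to}

\citet[Section~2.7]{patricio2026} explains that unmodeled deceleration can hide a Makeham term, and recommends testing within a model such as gamma-Gompertz--Makeham. Once frailty is fitted, however, unmodeled deceleration can also create a term.

\begin{proposition}[Size of the parametric test]
\label{prop:size}
Consider tabulated data with $m\geq4$, and a Gompertz hazard $h$ at which the assumptions of \citet[Appendix~D]{patricio2026} hold. Let $T$ be the gamma-Gompertz--Makeham likelihood-ratio statistic for $\kappa=0$, with $\gamma\geq0$ estimated. Let $\mu_{n,s}$ equal $h$, except that the rate at the last age is multiplied by $e^{-s/\sqrt n}$. Then $\mu_{n,s}$ satisfies $H_0$ for all $s>0$, and for every finite critical value $k$,
\[
 \lim_{s\to\infty}\liminf_{n\to\infty}\Prob_{\mu_{n,s}}(T>k)=1.
\]
\end{proposition}

To follow a late bend, the fit chooses a frailty variance that bends the younger ages too much, and it then uses a positive $\kappa$ to straighten them. No bounded critical value prevents this.

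\section{Conclusion}

A test for background mortality does not need a parametric law of senescence. If the rate of aging does not increase with age, the level can be guaranteed in finite samples, uniformly over the strength and form of deceleration. For Poisson deaths the best power compatible with that guarantee is determined by a weighted distance to the concave functions, and one test attains it under the conditions of Theorem~\ref{thm:main}. When the Gompertz law happens to be true, that test is asymptotically as powerful as the one that assumes it.

The results have limits. Inference is essentially one-sided, since log-concavity bounds $\kappa$ from above only by the lowest death rate. A rejection remains conditional on the shape restriction, which an accident hump or a small and very frail subgroup can violate. Overdispersion is not covered. The convergence in Theorem~\ref{thm:main} is pointwise in $h$. In particular, for frailty variances of order $n^{-1/2}$ the level is guaranteed, but we have shown that the envelope is attained only by a test tuned to the alternative. Finally, the tuning constants were chosen for the proofs, and we have not studied the power of the data-driven test at finite exposures.

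\numberwithin{equation}{section}
\appendix

\section*{\Large Proofs and technical results}

Throughout, $C$ and $k_0$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Contrasts and identification}
\label{app:contrasts}

For sequences, we write $\eta\preceq\eta'$ when $\eta'-\eta$ is convex. In that case $c^\top\eta\leq c^\top\eta'$ for every convexity contrast $c$.

Given positive weights $w_i$, let $v$ be the weighted least-squares projection of $\eta$ on the cone of concave sequences, and put $c_i=w_i(\eta_i-v_i)$. The projection is characterized by two conditions: $c$ is a convexity contrast, and $c^\top v=0$. Call a convexity contrast a \emph{unit contrast} if $\sum_ic_i^2/w_i=1$, and define
\begin{equation}
 Q(\eta)=\Big\{\sum_iw_i(\eta_i-v_i)^2\Big\}^{1/2}.
 \label{eq:Q}
\end{equation}
By the Cauchy--Schwarz inequality, every unit contrast satisfies $c^\top\eta\leq Q(\eta)$. If $Q(\eta)>0$, equality holds for the normalized residual contrast. It follows that $Q$ is nondecreasing for $\preceq$.

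We also use the following form of the cut criterion of \citet{karlin1963}.

\begin{lemma}
\label{lem:cut}
Let $f$ be bounded on $\X$ and orthogonal in $L^2(\nu)$ to affine functions. If $f\leq0$ on an interval of ages interior to the age range and $f\geq0$ outside it, then $\int fv\,d\nu\leq0$ for every concave $v$.
\end{lemma}

\begin{proof}
Let $\ell$ be the chord of $v$ over the interval, or a supporting line if the interval is a single age. Then $v\geq\ell$ on the interval and $v\leq\ell$ outside it, so $\int fv\,d\nu=\int f(v-\ell)\,d\nu\leq0$.
\end{proof}

\paragraph*{Proof of Proposition~\ref{prop:identify}.}
For $s\geq0$ the function $y\mapsto\log(e^y-s)$ is increasing and concave. Hence if $h$ is log-concave, so is $h-s$ for $0\leq s<\min h$. Concavity is also preserved under limits, which gives the interval $[\kappa_*,\min\mu)$. The formulas follow by solving for $\kappa$ in $(\mu_i-\kappa)^2\geq(\mu_{i-1}-\kappa)(\mu_{i+1}-\kappa)$ and in $\mu'^2\geq\mu''(\mu-\kappa)$. These inequalities hold automatically when the second difference, or the second derivative, is nonpositive. \qed

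\section{Proof of Theorem~\ref{thm:level}}
\label{app:level}

We condition on $c$, $t$ and the $N_i$. Continue the process of marks in each interval beyond $e_i$ by an independent Poisson process with rate $\mu_i$. Then $V_i$ is always defined, and the variables $\mu_iV_i$ are independent and gamma distributed with shapes $N_i$. Let $p^\circ$ be the value of Eq.~\eqref{eq:pvalue} computed from the continued processes. Since $p_\kappa$ equals either $p^\circ$ or one, it suffices to bound $\Prob(p^\circ\leq\alpha)$.

For a counting process we use the Poisson embedding of \citet[Lemma~4]{bremaud1996}. It states that if each point of a simple nonexplosive process receives an independent height, uniform between zero and the predictable intensity, and the region above the intensity is filled with an independent unit-rate Poisson process, then the result is a unit-rate planar Poisson process. Multiplying heights at age $x$ by $\Delta/\mu(x)$ gives a Poisson process with intensity $\mu(x)/\Delta$, whose points below $\Delta Y(x)$ are our marked deaths. Its heights in the $m$ intervals form independent Poisson processes with rates $\mu_i$, and all heights below $e_i$ are observed. The preceding reduction therefore applies again.

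Under $H_\kappa$ the sequence $\mu_i-\kappa$ is log-concave. For exact ages this holds because a moving average of a log-concave function is log-concave \citep{prekopa1973}. Put $\theta_i^\circ=\log\mu_i$. The concave function $\log(e^{\theta}-\kappa)$ lies below its tangents, and the tangents in Eq.~\eqref{eq:psi} have negative coefficients. Hence
\[
 \Psi(\theta^\circ)\leq\sum_ic_i\log(\mu_i-\kappa)\leq0.
\]
The function $\Psi$ is concave and has a nonzero gradient $\xi$ at $\theta^\circ$, so $\Psi(\theta)\leq\xi^\top(\theta-\theta^\circ)$ for all $\theta$. It follows that
\[
 p^\circ\geq\Prob^*\Big\{\sum_i\xi_i\log G_i\leq\sum_i\xi_i\log(\mu_iV_i)\Big\}.
\]
The two sums are independent and have the same continuous distribution. The right-hand side is therefore uniform on $(0,1)$. \qed

\section{Proof of Theorem~\ref{thm:envelope}}
\label{app:envelope}

We assume the hypotheses of the theorem and drop $n$ from $\mu_n$ and $\kappa_n$. Put
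\[
 \eta_i=\log(\mu_i-\kappa),\qquad w_i=e_i(\mu_i-\kappa)^2/\mu_i.
\]
From here on, $Q$ and unit contrasts refer to these weights. We allow the exposures to be multiplied by a factor tending to one, as they are in the data-driven test. In both formats $m=O(n^{2/5})$, and $e_i$ and $w_i$ are of exact order $n/m$. By the Cauchy--Schwarz inequality, every unit contrast satisfies
\begin{equation}
 \sum_i|c_i|\leq C\sqrt n.
 \label{eq:l1}
\end{equation}

\subsection{Power of a given contrast}

\begin{lemma}
\label{lem:power}
Let $c$ be any sequence of unit contrasts, let $\max_i|t_i-\mu_i|\leq n^{-1/3}$, and take $N_i$ from Eq.~\eqref{eq:tuning}. Then
\[
 \Prob_\mu(p_\kappa\leq\alpha)=\Phi(c^\top\eta-z_{1-\alpha})+o(1).
\]
\end{lemma}

\begin{proof}
The mean number of marks in interval $i$ is $e_i\mu_i\geq k_0n^{3/5}$, and $N_i$ falls short of it by a fraction of at least $k_0n^{-1/5}$. By the Chernoff bound, the probability that some interval has too few marks is at most $m\exp(-k_0n^{1/5})\to0$. We may therefore work with $p^\circ$.

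Let $U_i=\log(\mu_iV_i/N_i)$ and $U_i^*=\log(G_i/N_i)$. These variables are independent, and $U_i$ and $U_i^*$ have the same law. Their mean is $O(N_i^{-1})$, their variance is $\{1+o(1)\}/N_i$, and their cumulant of order $r\geq3$ is $O(N_i^{1-r})$. Since $\sum_i\E U_i^2=O(m^2/n)\to0$, they all tend to zero in probability, uniformly in $i$.

The argument of $\Psi$ in Eq.~\eqref{eq:pvalue} is $\theta_i=\log\mu_i+U_i^*-U_i$. With $\xi_i=c_i\mu_i/(\mu_i-\kappa)$, Taylor expansion gives, with probability tending to one,
\[
 \Psi(\theta)=c^\top\eta+\xi^\top U^*-\xi^\top U+R,\qquad
 |R|\leq C\sum_i|c_i|\big(U_i^2+U_i^{*2}+n^{-2/3}\big).
\]
This bound includes the error of the tangents. By Eq.~\eqref{eq:l1}, its expectation is $O(m/\sqrt n+n^{-1/6})\to0$.

The sum $\xi^\top U$ has mean $O(m/\sqrt n)$ and variance $\{1+o(1)\}\sum_ic_i^2/w_i\to1$. Its cumulant of order $r\geq3$ is $O\{(\min_iN_i)^{1-r/2}\}$. Thus $\xi^\top U$ and its independent copy $\xi^\top U^*$ are asymptotically standard normal. It follows that $p^\circ=\Phi(\xi^\top U-c^\top\eta)+\op(1)$, which proves the lemma.
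\end{proof}

\subsection{Grouping the ages loses no information}

\begin{lemma}
\label{lem:grid}
We have $Q(\eta)\leq\{1+o(1)\}S_n+o(1)$ and $S_n\leq CQ(\eta)+o(1)$. If $S_n$ is bounded, then $Q(\eta)=S_n+o(1)$, and there are continuous concave functions $v_n$ such that $r_n=\log(\mu-\kappa)-v_n$ satisfies
\begin{equation}
 \sup_\X|r_n|\to0,\qquad n\int\frac{(\mu-\kappa)^2}{\mu}\,r_n^2\,d\nu=S_n^2+o(1).
 \label{eq:nearest}
\end{equation}
\end{lemma}

\begin{proof}
For tabulated data the claims are immediate, so consider exact ages. The value of $\log(\mu-\kappa)$ at $x_i$ and its average over interval $i$ both equal $\eta_i+O(\Delta^2)$, and $\sqrt n\Delta^2\to0$. Interval averages of a concave function form a concave sequence. Jensen's inequality then gives the first bound.

For the converse, let $v$ be the concave projection of $\eta$ and put $r=\eta-v$. Let $v_n$ be the linear interpolant of $v$, extended linearly to $a$ and $b$. It is concave, and $r_n$ differs from the corresponding interpolant of $r$ by $O(\Delta^2)$. Between $x_i$ and $x_{i+1}$, the square of that interpolant has integral at most $\Delta(r_i^2+r_{i+1}^2)/2$. Therefore
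\begin{equation}
 S_n\leq\Big\{n\int\frac{(\mu-\kappa)^2}{\mu}\,r_n^2\,d\nu\Big\}^{1/2}
 \leq\Big[\{1+o(1)\}Q(\eta)^2+Cn\Delta\max_ir_i^2\Big]^{1/2}+o(1),
 \label{eq:interp}
\end{equation}
where the maximum accounts for the two end pieces. Since $n\Delta\max_ir_i^2\leq CQ(\eta)^2$, the second bound follows.

Now suppose that $Q(\eta)$ is bounded. We claim that the increments of $v$ lie within the range of the increments of $\eta$. Let $k\geq2$ be the first kink of $v$, or $m$ if there is none. Small multiples of $(k-i)_+$ can be added to $v$ with either sign, so $\sum_{i\leq k}w_ir_i(k-i)=0$. The sequence $(k+1-i)_+$ is convex, so $\sum_{i\leq k}w_ir_i(k+1-i)\geq0$. Subtracting gives $\sum_{i\leq k}w_ir_i\geq0$. If the first increment of $v$ exceeded every increment of $\eta$, then $r$ would be strictly decreasing on $1,\dots,k$. Its weighted covariance with $k-i$ would be positive, giving $\sum_{i\leq k}w_ir_i(k-i)>0$, a contradiction. The last increment is handled symmetrically, and concavity of $v$ proves the claim.

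The increments of $r$ are thus $O(\Delta)$. Together with $n\Delta\sum_ir_i^2=O(1)$, this gives $\max_i|r_i|=O(n^{-1/3})$. Hence $n\Delta\max_ir_i^2=O(n^{-1/15})$. Combining Eq.~\eqref{eq:interp} with the first bound proves the remaining claims.
\end{proof}

\subsection{The envelope}
\label{app:np}

It suffices to consider subsequences along which $S_n\to S\in[0,\infty]$. The upper bound is trivial if $S=\infty$. Otherwise take $v_n$ from Lemma~\ref{lem:grid} and set $\mu^0=\kappa+e^{v_n}$, which satisfies $H_\kappa$. By Eq.~\eqref{eq:nearest}, the function $f_n=\log(\mu/\mu^0)$ tends to zero uniformly, and $n\int f_n^2\mu^0\,d\nu\to S^2$. The log-likelihood ratio of $\mu$ to $\mu^0$ is
\[
 \sum_{\text{deaths}}f_n(X)-n\int(e^{f_n}-1)\mu^0\,d\nu.
\]
Under $\mu^0$ its mean tends to $-S^2/2$, its variance to $S^2$, and its higher cumulants to zero. The Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapters~6 and~15]{vandervaart1998} bound the limiting power of any level-$\alpha$ test by $\Phi(S-z_{1-\alpha})$.

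If $t=\mu$ and $\tau=0$, the normalized contrast in Eq.~\eqref{eq:contrast} has $c^\top\eta=Q(\eta)$. Rescaling $c$ does not change $p_\kappa$, so Lemmas~\ref{lem:power} and~\ref{lem:grid} show that the bound is attained when $S>0$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We bound the pilot error, compare it with a change in the Makeham term, and then show that the estimated contrast is asymptotically as good as the best one.

\subsection{The pilot estimate}

Let $\varepsilon_n=n^{-1/2}(\log n)^{12}$, so that $\varepsilon_n=o(\tau_n)$. We claim that, with probability tending to one,
\begin{equation}
 \|t-\mu_n\|\leq\varepsilon_n,
 \label{eq:piloterror}
\end{equation}
in the maximum norm for tabulated data and in the $C^2[a,b]$ norm for exact ages. For tabulated data this follows from Chebyshev's inequality.

For exact ages, each coefficient in Eq.~\eqref{eq:pilot} is unbiased for $\int\mu_nL_k\,dx$ and has variance at most $C(\log n)/n$. We have $\sup|L_k|\leq C(k+1)^{1/2}$, so Markov's inequality for polynomial derivatives gives $\|L_k\|_{C^2}\leq C(k+1)^{9/2}$. The random error therefore has expected norm $O\{n^{-1/2}(\log n)^{23/2}\}$. The Legendre coefficients of the analytic function $h$ decay geometrically, and the constant $\kappa_n'$ is reproduced without bias. The bias is thus $o(1/n)$, and the claim follows.

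We now condition on the pilot and treat $t$ as an arbitrary deterministic sequence satisfying Eq.~\eqref{eq:piloterror}. Then $\tilde w_i/w_i\to1$ uniformly. If $Q(\tilde\eta)>0$, the contrast in Eq.~\eqref{eq:contrast} is nonzero, and after rescaling it to a unit contrast we have
\begin{equation}
 c^\top\tilde\eta\geq\{1-o(1)\}Q(\tilde\eta).
 \label{eq:nearopt}
\end{equation}
By Lemma~\ref{lem:grid}, $Q(\eta)$ is bounded away from zero. By Lemmas~\ref{lem:power} and~\ref{lem:grid}, and because $c^\top\eta\leq Q(\eta)$, it suffices to show that $Q(\tilde\eta)>0$ and
\begin{equation}
 c^\top\eta\geq\{1-o(1)\}Q(\eta)-o(1).
 \label{eq:goal}
\end{equation}

Passing to a subsequence, we may assume that $\kappa_n'-\kappa_n$ converges. Write
\[
 \mu_n-\kappa_n=g+\delta,\qquad\delta=\delta_n\to0,
\]
where $g$ is $h$ plus a nonnegative constant. If $g$ is not log-concave, then $Q(\eta)\geq k_0\sqrt n$. Since $\max_i|\tilde\eta_i-\eta_i|\to0$, replacing $\tilde\eta$ by $\eta$ changes both sides of Eq.~\eqref{eq:nearopt} by $o(\sqrt n)$, and Eq.~\eqref{eq:goal} follows. From now on $g$ is log-concave. Then $\delta>0$, because otherwise $H_{\kappa_n}$ would hold.

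\subsection{Comparison with a change in the Makeham term}

Define $\eta^s_i=\log(g_i+s)$, so that $\eta=\eta^\delta$, and put $y_i=1/g_i$ and $q_i=x_i^2/2$. There is $s_0>0$ such that, for large $n$ and $0\leq s\leq s'\leq s_0$,
\begin{gather}
 k_0(s'-s)q\preceq\eta^{s'}-\eta^s\preceq C(s'-s)q,\qquad k_0q\preceq y,
 \label{eq:order1}\\
 -Cs^2q\preceq\eta^s-\eta^0-sy\preceq Cs^2q,
 \label{eq:order2}\\
 -C\varepsilon_nq\preceq\tilde\eta-\eta^{\delta+\tau}\preceq C\varepsilon_nq.
 \label{eq:order3}
\end{gather}
To verify these relations for exact ages, note that $g_i$ is the value at $x_i$ of a moving average $\bar g$ that converges to $g$ with its first two derivatives. We have $\partial_s\log(\bar g+s)=1/(\bar g+s)$. The second derivative in age of this function is $(1/\bar g)''+O(s)$, and
\[
 (1/g)''=\frac{\{(\log g)'\}^2-(\log g)''}{g}\geq k_0.
\]
Integration in $s$ gives Eqs.~\eqref{eq:order1} and~\eqref{eq:order2}. For tabulated data the same argument applies to second differences, because $1/g_{i-1}+1/g_{i+1}>2(g_{i-1}g_{i+1})^{-1/2}\geq2/g_i$. Equation~\eqref{eq:order3} follows from Eq.~\eqref{eq:piloterror}.

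Since $\varepsilon_n=o(\tau)$, we conclude that
\begin{equation}
 \eta\preceq\tilde\eta\preceq\eta+C\tau q.
 \label{eq:sandwich}
\end{equation}
In particular $Q(\tilde\eta)\geq Q(\eta)>0$. It remains to prove Eq.~\eqref{eq:goal}.

\subsection{Efficiency of the estimated contrast}

\paragraph*{Case 1: tabulated data, or exact ages with $\log g$ affine.}
Let $c^\circ$ be the unit contrast with $c^{\circ\top}\eta=Q(\eta)$. We claim that $c$ and $c^\circ$ are both orthogonal to $\eta^0$ for large $n$. If $\log g$ is affine, so is $\eta^0$, and every convexity contrast is orthogonal to it. For tabulated data, the concave projections of $\eta$ and $\tilde\eta$ converge to $\eta^0$. Each therefore eventually has a kink wherever $\eta^0$ has one. Small multiples of $\eta^0$ can then be added to it with either sign, which proves the claim.

For any convexity contrast $c'$ orthogonal to $\eta^0$, Eqs.~\eqref{eq:order1}--\eqref{eq:order3} give
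\[
 c'^\top\eta=\{1+o(1)\}\,\delta\,c'^\top y,\qquad
 c'^\top\tilde\eta=\{1+o(1)\}(\delta+\tau)\,c'^\top y,
\]
uniformly in $c'$. By Eq.~\eqref{eq:nearopt}, $c^\top\tilde\eta\geq\{1-o(1)\}c^{\circ\top}\tilde\eta$. Hence $c^\top y\geq\{1-o(1)\}c^{\circ\top}y$, and so $c^\top\eta\geq\{1-o(1)\}Q(\eta)$.

\paragraph*{Case 2: exact ages with $\log g$ not affine.}
Put $M=c^\top q$. Then $0\leq M\leq C\sqrt n$ by Eq.~\eqref{eq:l1}, and Eqs.~\eqref{eq:nearopt} and~\eqref{eq:sandwich} give
\begin{equation}
 c^\top\eta\geq\{1-o(1)\}Q(\eta)-C\tau M.
 \label{eq:loss}
\end{equation}
We show that the last term is negligible in each of two ranges of $\delta$.

Suppose first that $\delta>n^{-1/8}$. The function $(\log g)''$ vanishes at some age $x_0$, since otherwise $g+\delta$ would be log-concave for large $n$. Therefore
\[
 \{\log(g+\delta)\}''(x)\geq k_0\delta-C|x-x_0|,
\]
which is at least $k_0\delta/2$ on an interval with length of order $\delta$. Integrate against the quadratic Legendre polynomial of that interval. By Lemma~\ref{lem:cut}, applied with Lebesgue measure, concave functions have a nonpositive integral, whereas $\log(g+\delta)$ has an integral of order at least $\delta^4$. The Cauchy--Schwarz inequality gives $S_n\geq k_0\sqrt n\,\delta^{7/2}$. Hence $Q(\eta)\geq k_0n^{1/16}$ by Lemma~\ref{lem:grid}, while $\tau M\leq C(\log n)^{13}$. Thus $\tau M=o\{Q(\eta)\}$.

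Suppose next that $\delta\leq n^{-1/8}$, and put $s=2n^{-1/8}$. By Eqs.~\eqref{eq:order1} and~\eqref{eq:order3}, $k_0sq\preceq\eta^s-\tilde\eta$. Since $c^\top\tilde\eta\geq0$,
\begin{equation}
 k_0sM\leq c^\top\eta^s\leq Q(\eta^s).
 \label{eq:M}
\end{equation}
The function $(\log g)''$ is analytic, nonpositive and not identically zero. It has finitely many zeros, each of finite order. There is thus $\rho>0$ such that the set where $(\log g)''\geq-Cs$ has length $O(s^\rho)$. The positive part of $\{\log(g+s)\}''$ is at most $Cs$ and vanishes outside that set. Subtracting its double integral from $\log(g+s)$ produces a concave function at uniform distance $O(s^{1+\rho})$. Hence $Q(\eta^s)\leq C\sqrt n(s^{1+\rho}+\Delta^2)$, and Eq.~\eqref{eq:M} yields
\[
 \tau M\leq C(\log n)^{13}(s^\rho+\Delta^2/s)\to0.
\]
In both ranges Eq.~\eqref{eq:loss} implies Eq.~\eqref{eq:goal}. This proves Theorem~\ref{thm:main}. \qed

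\subsection{Removing the randomization}
\label{app:derandom}

Let $\varphi_n$ be the conditional probability, given the data, that the data-driven test rejects at level $\alpha'=(1-\epsilon)\alpha$. Under $H_\kappa$, Markov's inequality gives $\Prob(\varphi_n\geq1-\epsilon)\leq\alpha$.

If $S_n\to\infty$, then $\varphi_n\to1$ in probability under $\mu_n$. If $S_n\to S\in(0,\infty)$, let $R_n$ be the likelihood ratio of Appendix~\ref{app:np}, and let $\varphi_n^\circ$ be the Neyman--Pearson test of size $\alpha'$, with threshold $k_n$. By Theorems~\ref{thm:level} and~\ref{thm:main},
\[
 \E_{\mu^0}\{|\varphi_n^\circ-\varphi_n|\,|R_n-k_n|\}
 =\E_{\mu_n}(\varphi_n^\circ-\varphi_n)-k_n\E_{\mu^0}(\varphi_n^\circ-\varphi_n)\leq o(1).
\]
The limit law of $R_n$ is continuous. Hence $\varphi_n-1\{R_n>k_n\}\to0$ in probability under $\mu^0$, and by contiguity under $\mu_n$. The rule $\varphi_n\geq1-\epsilon$ therefore has limiting power $\Phi(S-z_{1-\alpha'})$.

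\section{Calculations for Section~\ref{sec:illustrations}}
\label{app:examples}

\subsection{Gompertz--Makeham}

We have $\log(\mu_n-\kappa)=\log h+u/(\sqrt n\,h)+O(1/n)$, and $\log h$ is affine. Hence $S_n$ tends to $u$ times the distance from $1/h$ to the concave functions, with weight $h^2/(\kappa+h)$. The residual of $1/h$ from its weighted least-squares line is strictly convex and orthogonal to affine functions, so its signs are $+,-,+$. By Lemma~\ref{lem:cut}, that line is also the nearest concave function. The squared distance is therefore $j>0$, and Theorem~\ref{thm:main} gives Proposition~\ref{prop:gm}. \qed

\subsection{Gamma-Gompertz--Makeham}

The gamma-Gompertz hazard satisfies $h'=h(\beta-\gamma h)$, which is positive here. With $\eta=\log\mu$, differentiation gives
\begin{equation}
 \eta''=\frac{h'}{\mu^2}\,\{\kappa(\beta-2\gamma h)-\gamma h^2\}.
 \label{eq:curvature}
\end{equation}
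The expression in braces equals $\varrho(\kappa-\kappa_{\mathrm f})$ at $a$ and has derivative $-2\gamma h'\mu<0$. This proves part (i). For $\kappa>\kappa_{\mathrm f}$, it also shows that $\eta''$ is positive before some age $x_0\in(a,b]$ and negative after it.

\paragraph*{The window.}
For $y\leq x_0$, the residual $\eta-\ell_y$ is strictly convex on $[a,y]$ and orthogonal to affine functions, so it is positive at $y$. By continuity $b_*$ is well defined and $b_*\geq x_0$.

Put $r=\eta-\ell_{b_*}$ on $[a,b_*]$, so that $r(b_*)\geq0$. By orthogonality, $r$ changes sign at least twice in $(a,b_*)$. Since $r'$ first increases and then decreases, $r$ has at most three zeros, and if it has three its signs are $+,-,+,-$, with $r'<0$ at the third zero. Thus $r$ has signs $+,-,+$ on $[a,b_*)$. If $b_*<b$, then $b_*$ is the third zero, and $r'(b_*)<0$.

Let $v$ equal $\ell_{b_*}$ up to $b_*$ and $\eta$ afterwards. The preceding facts show that $v$ is concave. The weighted residual $\mu(\eta-v)$ is orthogonal to $v$, and by Lemma~\ref{lem:cut} it has a nonpositive integral against every concave function. Hence $v$ attains the infimum in Eq.~\eqref{eq:info}, which proves part (ii).

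\paragraph*{The constant.}
As $\kappa$ decreases to $\kappa_{\mathrm f}$, Eq.~\eqref{eq:curvature} and the identity $h'(a)=g_a\varrho$ give
\[
 d=x_0-a\sim\frac{\kappa-\kappa_{\mathrm f}}{2\gamma g_a^2},\qquad
 \eta''(x)=B(x_0-x)+o(d),\qquad B=2\gamma g_a\varrho^2,
\]
uniformly for $a\leq x\leq a+2d$. On that range the weight $\mu\bar e$ tends to $g_a\bar e(a)$. Let $P_2$ and $P_3$ be the Legendre polynomials of the interval $[a,a+W]$, normalized to equal one at its right end. Uniformly for $d\leq W\leq2d$,
\[
 \eta-\ell_{a+W}=\frac{BW^2}{12}\Big(d-\frac W2\Big)P_2-\frac{BW^3}{120}P_3+o(d^3).
\]
At the right end this equals $BW^2(10d-6W)/120+o(d^3)$, so $b_*-a\sim5d/3$. For $W=b_*-a$ the residual is $BW^3(P_2-P_3)/120+o(d^3)$. Its square has integral asymptotic to
\[
 \frac{B^2W^7}{14400}\Big(\frac15+\frac17\Big)=\frac{B^2W^7}{42000}.
\]
Multiplying by $g_a\bar e(a)$ proves part (iii). \qed

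\subsection{Size of the parametric test}

Lowering the last term of an affine sequence makes it concave, so $\mu_{n,s}$ satisfies $H_0$. At $\kappa=\gamma=0$, the derivatives of the log hazard with respect to $(\kappa,\gamma,\log\lambda,\beta)$ are $1/h$, $-\Lambda$, $1$ and $x$. They span the space $\mathcal F$ generated by $e^{-\beta x}$, $1$, $x$ and $e^{\beta x}$. By Rolle's theorem, a nonzero member of $\mathcal F$ has at most three real zeros, counted with multiplicity.

Let $f=A_-e^{-\beta x}+A_0+A_1x+A_+e^{\beta x}$ be the projection on $\mathcal F$ of the indicator of the last age, with weights $w_i=\bar e_ih_i$. Then
\begin{equation}
 \sum_iw_if(x_i)\phi(x_i)=w_m\phi(x_m)\qquad\text{for all }\phi\in\mathcal F.
 \label{eq:kernel}
\end{equation}
Taking $\phi=1$ and then $\phi=f$ shows that $f(x_m)>0$.

Suppose that $f$ had at most two distinct zeros in $[x_1,x_m)$. Choose $\phi\in\mathcal F$ with three simple zeros: the sign changes of $f$ in $(x_1,x_m)$, the point $x_m$, and if necessary further points beyond $x_m$. With a suitable sign, $f\phi\geq0$ on $[x_1,x_m]$. Equation~\eqref{eq:kernel} then forces $f(x_i)=0$ for all $i<m$, which is impossible because $m\geq4$. So $f$ has three zeros below $x_m$ and is positive beyond them. Its second derivative vanishes somewhere but not identically, so $A_-A_+<0$. Positivity at large ages gives $A_-<0<A_+$.

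The vector $\zeta$ of coefficients of $1/h$ and $-\Lambda$ in $-f$ therefore has two positive entries. Let $K$ be the efficient information matrix for $(\kappa,\gamma)$. The expansion in \citet[Appendix~D]{patricio2026} states that, under the Gompertz hazard, $T=T_0(W_n)+\op(1)$, where the normalized efficient score $W_n$ converges to $W\sim\mathcal N_2(0,K)$ and
\[
 T_0(W)=\sup_{z\in\R_+^2}(2z^\top W-z^\top Kz)-\sup_{z\in\{0\}\times\R_+}(2z^\top W-z^\top Kz).
\]
By contiguity and Le Cam's third lemma, $T$ converges in distribution under $\mu_{n,s}$ to $T_0(W+sK\zeta)$. The function $T_0$ is continuous and homogeneous of degree two. Moreover $T_0(K\zeta)>0$, because the first supremum is then attained only at $\zeta$, which lies outside $\{0\}\times\R_+$. Hence $T_0(W+sK\zeta)\to\infty$ almost surely as $s\to\infty$, which proves Proposition~\ref{prop:size}. \qed

\end{document}
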